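\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\Large\textbf{Nearly shortest confidence intervals in sparse Gaussian regression and penalized maximum likelihood estimators}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large ABSTRACT}\end{center}

\noindent Farchione and Kabaila, 2010, describe confidence intervals that are valid for all values of the regression coefficients, are shorter on average than the standard interval when most coefficients are zero, and contain a LASSO-type estimate. We ask how short such intervals can be in a normal linear model of full rank, first with known error variance $\sigma^2$.

For every design and every $1-\alpha$ confidence set for a coefficient ($\alpha<1/2$), we prove that
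\[
\Phi(-R/2)+\Phi(R/2-\bar R)\le\alpha ,
\]
where $R$ is the expected length at any parameter value and $\bar R$ is the maximum expected length, both in standard errors. The resulting bound on the saving in expected length is asymptotically sharp as $\bar R$ approaches the standard length. For every $\bar R$, an interval built on soft thresholding achieves at least the fraction $1-2\alpha$ of the largest possible saving at zero.

We then suppose that at most $s=o(p)$ of the $p$ coefficients are nonzero. For well-conditioned designs whose restricted isometry constant tends to zero, the minimax total expected length of $p$ individually valid intervals exceeds Pratt's lower bound by
\[
(1+o(1))\,\sigma s\sqrt{2\log(p/s)} .
\]
This excess is attained, up to any fixed factor greater than 1, by explicit intervals that contain the LASSO estimate and, without knowledge of $s$, by intervals that contain the SLOPE estimate. The same is true for unknown $\sigma^2$ if the residual degrees of freedom are at least proportional to $p$.

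\section{Introduction}

The LASSO (Tibshirani \cite{Tib}) and related estimators are designed for regression problems in which few coefficients are thought to be nonzero. It is less clear that they help with interval estimation. P\"otscher and Schneider \cite{PS} show, for orthogonal regressors, that fixed-width intervals around these estimators are longer than the standard interval.

Farchione and Kabaila \cite{FK10} allow the width to vary and reach two conclusions. If the threshold, measured in standard errors, diverges, then an interval containing the estimate has a diverging maximum expected length, relative to the standard interval. If the threshold is small enough, then the estimate lies in the interval of \cite{FK08}, which is shorter than the standard interval at zero and not much longer elsewhere. They regard the first case as very unfavourable and leave the second open.

Are these estimators merely compatible with good confidence intervals, or do they lead to the best ones? To answer this we need lower bounds for all valid confidence sets, together with intervals that come close to these bounds. In Section 3 we attach a valid interval to every convex penalized estimator, for every design of full rank.

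We first consider the case that the maximum expected length is bounded. Minimizing the expected length at zero under such a bound is the aim of \cite{FK08}, and Kabaila and Giri \cite{KG} pursue a similar aim for other kinds of prior information. It is the interval version of the problem of Hodges and Lehmann \cite{HL} and Bickel \cite{Bic}. Its two extremes are classical. Joshi \cite{Jos} shows that nothing can be saved if no increase is allowed, and Pratt \cite{Pra} finds the saving when any increase is allowed. Between these extremes, the intervals of \cite{FK08,KG} are assessed numerically, and Kabaila and Kong \cite{KK} develop numerical lower bounds for problems of this type. In Section 4 we prove a closed-form inequality that covers the whole range and every design, for known error variance. It determines the largest possible saving to within the factor $1-2\alpha$. It also gives the exact asymptotic saving when the allowed increase is small.

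Next, we consider the case that at most $s=o(p)$ coefficients are nonzero, and judge the $p$ intervals by their total expected length. Coverage is still required at every parameter value, sparse or not. Yu and Hoff \cite{YH} and Hoff and Yu \cite{HY} construct valid intervals that are asymptotically optimal under a normal prior. Sengupta and Janson \cite{SJ} use the LASSO to construct valid intervals that they find to be shorter than the standard ones under sparsity. We know of no minimax result over sparse vectors for this problem. In Section 5 we find the minimax excess over Pratt's bound, with its exact constant, for well-conditioned designs whose small sets of columns are nearly orthogonal. This excess is asymptotically the minimax $\ell_1$ risk for sparse normal means found by Donoho and Johnstone \cite{DJ}. The intervals that approach it have diverging thresholds. Moreover, the divergence of expected length found in \cite{FK10} is shared by every procedure whose excess has the optimal order. Section 6 treats unknown error variance.

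\section{The model, the penalized estimators and Pratt's bound}

Let $Y=X\beta+\sigma\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $X$ is a known $n\times p$ matrix of rank $p$ with columns $x_1,\dots,x_p$ of unit length. We suppose that $\sigma$ is known, except in Section 6. Put $G=X^\top X$ and $v_i=\sqrt{(G^{-1})_{ii}}$. The least squares estimator $\hat\beta_i$ has standard error $\sigma v_i$.

Fix $\alpha\in(0,1/2)$. Let $\phi$ and $\Phi$ be the density and distribution function of $Z\sim N(0,1)$, and put $Q=1-\Phi$. Define $z$ and $z_1$ by $Q(z)=\alpha/2$ and $Q(z_1)=\alpha$. For $b\ge z$, define $a=a(b)\in(z_1,z]$ by
\begin{equation}\label{ab}
Q(a)+Q(b)=\alpha .
\end{equation}
Since $da/db=-\phi(b)/\phi(a)$, the sum $a+b$ increases from $2z$ to $\infty$ with $b$. We write $[x\pm y]$ for $[x-y,x+y]$, and $\conv(t,I)$ for the smallest closed interval containing the point $t$ and the set $I$.

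A $1-\alpha$ confidence set for $\beta_i$ is a set $C_i$ with a measurable graph, possibly randomized, such that $P_\beta(\beta_i\in C_i)\ge1-\alpha$ for \emph{all} $\beta\in\mathbb R^p$. Its length $|C_i|$ is its Lebesgue measure. The standard interval is $[\hat\beta_i\pm z\sigma v_i]$. Pratt's bound \cite{Pra}, which is rederived in Appendix C, states that for every $\beta$
\begin{equation}\label{pratt}
E_\beta|C_i|\ge E_\beta\big|\conv(\beta_i,[\hat\beta_i\pm z_1\sigma v_i])\big|=L\sigma v_i,
\qquad L=2E(Z+z_1)_+ .
\end{equation}
For $\alpha=0.05$ we have $L\approx3.33$ and $2z\approx3.92$.

For a convex function $J:\mathbb R^p\to[0,\infty)$, the penalized estimator $\tilde\beta$ minimizes
\begin{equation}\label{obj}
\tfrac12\|Y-Xu\|^2+\sigma J(u)
\end{equation}
over $u\in\mathbb R^p$. Our main examples are $J(u)=\sum_jw_j|u|_{(j)}$, where $w_1\ge\dots\ge w_p>0$ and $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ are the ordered absolute entries of $u$. This gives the SLOPE estimator of Bogdan et al.\ \cite{Bog}. Equal weights give the LASSO.

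\section{Variable-width confidence intervals based on a convex penalized estimator when the regressors need not be orthogonal}

Let $P_i$ be the orthogonal projection onto the span of the columns other than $x_i$. Define the convex function
\[
H_i(t)=\min_{u:\,u_i=t}\Big\{\tfrac12\|P_i(Y-Xu)\|^2+\sigma J(u)\Big\},
\]
and let $H_i'$ be its right derivative. Put
\[
c_i(t)=\frac{v_iH_i'(t)}{\sigma},\qquad
T_i(t)=\frac{\hat\beta_i-t}{\sigma v_i},\qquad
f(c)=\begin{cases}c&\text{if }c\ge z\\ z&\text{if }|c|\le z\\ a(-c)&\text{if }c\le-z.\end{cases}
\]
The function $f$ is nondecreasing, $f(c)\ge\max(c,z_1)$ and $Q(f(c))+Q(f(-c))=\alpha$. We define the \emph{interval based on $\tilde\beta$} to be the closure $\tilde C_i$ of
\begin{equation}\label{Ai}
A_i=\big\{t:\ -f(-c_i(t))\le T_i(t)\le f(c_i(t))\big\}.
\end{equation}

\begin{theorem}
For every design of full rank and every convex $J\ge 0$, we have $P_\beta(\beta_i\in A_i)=1-\alpha$ for all $\beta$. For all data values, $\tilde C_i$ is an interval and
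\[
\conv\big(\tilde\beta_i,[\hat\beta_i\pm z_1\sigma v_i]\big)\subset\tilde C_i\subset
\conv\big(\tilde\beta_i,[\hat\beta_i\pm z\sigma v_i]\big).
\]
\end{theorem}

\noindent Appendix A contains the proof. Thus $\tilde C_i$ always contains the estimate, and it lies inside the standard interval whenever the estimate does. The device of dividing $\alpha$ between the two tails according to an independent statistic is that of \cite{YH,HY}. The quantity $c_i(t)$ is the value of $T_i(t)$ at which $\tilde\beta_i$ passes $t$, when $P_iY$ is held fixed. For the LASSO, a calculation of this kind underlies the test in \cite{SJ}.

Consider orthogonal regressors and the LASSO with weights $w_j=b\ge z$. Put $x=\hat\beta_i/(\sigma v_i)$. In units of the standard error, $\tilde C_i$ is
\begin{equation}\label{MP}
\conv\big(\mathrm{sign}(x)(|x|-b)_+,\ [x\pm a(b)]\big).
\end{equation}
This interval also contains the hard thresholding, adaptive LASSO and SCAD estimates of \cite{FK10} with threshold $b$, since these lie between $x$ and the LASSO estimate. Apart from its endpoints, \eqref{MP} is the modified Pratt interval of Benjamini, Hochberg and Stark \cite{BHS}. They impose a bound on the length for every data value. We bound only its expectation, which admits many more competitors. Since \eqref{MP} depends only on $\hat\beta_i$, it is valid for any design.

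\section{The largest saving in expected length when the maximum expected length is bounded and the error variance is known}

For a $1-\alpha$ confidence set $C_i$, put $R(\beta)=E_\beta|C_i|/(\sigma v_i)$ and $\bar R=\sup_\beta R(\beta)$. For $\delta>0$, let $g(\delta)$ be the supremum of the saving $2z-R(0)$ over all $1-\alpha$ confidence sets with $\bar R\le2z+\delta$.

\begin{theorem}
Consider any design of full rank.
\begin{enumerate}
\item[(a)] Every $1-\alpha$ confidence set with $\bar R<\infty$ satisfies
\[
Q\big(R(\beta)/2\big)+Q\big(\bar R-R(\beta)/2\big)\le\alpha\qquad\text{for all }\beta .
\]
\item[(b)] Let $b>z$ and $a=a(b)$ satisfy $a+b=2z+\delta$. Then
\[
2(1-2\alpha)(z-a)\ \le\ 2(z-a)-2\int_a^bQ(y)\,dy\ \le\ g(\delta)\ \le\ 2(z-a).
\]
The interval \eqref{MP} has $\bar R=2z+\delta$, and the second expression is its saving at every $\beta$ with $\beta_i=0$.
\item[(c)] As $\delta\to0$, $\ g(\delta)\sim2(z-a)\sim2\sqrt{\delta/z}$.
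\end{enumerate}
\end{theorem}

\noindent Appendix B contains the proof. It uses a prior with geometrically decreasing masses on a lattice. Mallows \cite{Mal} proposed priors of this form for the corresponding point estimation problem. What makes the present problem tractable is that the spacing of the lattice can be taken to be the length $a+b$ of the acceptance regions.

Part (a) holds at every $\beta$, so it limits the benefit from uncertain prior information of any kind. Part (c) shows that a small increase in the maximum buys a saving of the order of its square root.

Farchione and Kabaila \cite{FK10} use the relative efficiency $e=(R/2z)^2$. For $\alpha=0.05$ their interval has $e(0)\approx0.8$ and $\max e\approx1.2$. With $\max e=1.2$ we find $a\approx1.691$ and $b\approx2.603$. By Theorem 2, no confidence set with this maximum has $e(0)$ below $0.744$, while the interval \eqref{MP} has $e(0)\approx0.760$.

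The same prior deals with a fixed proportion of nonzero coefficients. Let $\Theta_s$ be the set of $\beta$ with at most $s$ nonzero entries. Define
\[
V_s=\inf\ \sup_{\beta\in\Theta_s}\ \sum_{i=1}^pE_\beta|C_i| ,
\]
where the infimum is over all families $C=(C_1,\dots,C_p)$ of $1-\alpha$ confidence sets.

\begin{corollary}
Suppose that the regressors are orthogonal, $p\to\infty$ and $s/p\to\gamma\in(0,1)$. Let $b$ and $a=a(b)$ satisfy $\phi(b)/\phi(a)=\gamma/(2-\gamma)$, and put $M(\gamma)=(2-\gamma)a+\gamma b$. Then
\[
M(\gamma)-o(1)\le V_s/(p\sigma)\le M(\gamma)+L-2z_1+o(1).
\]
The intervals \eqref{MP} satisfy the upper bound.
\end{corollary}

\noindent For $\alpha=0.05$ the gap $L-2z_1$ is about $0.042$. If also $\gamma=0.1$, the two bounds are about $3.45$ and $3.49$.

\section{The minimax total expected length when the proportion of nonzero coefficients tends to zero and the error variance is known}

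In this section, $X$ and $s\ge1$ depend on $p$, and $s/p\to0$. Put
\[
\lambda_j=\sqrt{2\log(ep/j)}\quad(1\le j\le p),\qquad\lambda=\lambda_s\sim\sqrt{2\log(p/s)} .
\]
We assess a family $C$ by its largest excess over Pratt's bound,
\[
\Delta_s(C)=\sup_{\beta\in\Theta_s}\sum_{i=1}^p\big(E_\beta|C_i|-L\sigma v_i\big).
\]
The standard intervals, and the intervals \eqref{MP} with $b$ fixed, have an excess of order at least $p$. Let $e_1,\dots,e_p$ be the coordinate vectors.

\begin{theorem}
Suppose that $p^{-1}\sum_iv_i=o(\lambda)$, and let $C$ be any family of $1-\alpha$ confidence sets.
\begin{enumerate}
\item[(a)] $\Delta_s(C)\ge(1-o(1))\,\sigma s\lambda$, where the $o(1)$ term does not depend on $C$.
\item[(b)] If $\Delta_s(C)=O(\sigma s\lambda)$ and $\mu=\sigma(\lambda-\sqrt\lambda)$, then $p^{-1}\sum_iE_{\mu e_i}|C_i|\ge(1-o(1))\,\sigma\lambda$.
\end{enumerate}
\end{theorem}

\noindent Appendix C contains the proof. For the upper bound we use the following assumptions.
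\begin{enumerate}
\item[(A1)] The eigenvalues of $G$ lie in $[\kappa,1/\kappa]$ for a fixed $\kappa\in(0,1]$.
\item[(A2)] $\varrho=\max_{|S|\le2s}\|G_{SS}-I\|\to0$, where $G_{SS}$ is the principal submatrix indexed by $S$ and the norm is the operator norm.
\end{enumerate}
Both hold for orthogonal regressors. They also hold, with probability approaching 1, for a matrix of independent $N(0,1)$ entries with normalized columns, if $\limsup p/n<1$. In that case $\varrho=O_P(\lambda\sqrt{s/n})$; see \cite{Ver}. The $v_i$ need not tend to 1.

\begin{theorem}
Suppose that (A1) and (A2) hold, and fix $\eta\in(0,1]$. Let $\tilde C$ be the family of intervals based on either the LASSO with $w_j=(1+\eta)\lambda$ or SLOPE with $w_j=(1+\eta)\lambda_j$. Then
\begin{equation}\label{upper}
\Delta_s(\tilde C)\le(1+\eta+o(1))\,\sigma s\lambda .
\end{equation}
Consequently,
\[
V_s=L\sigma\sum_{i=1}^pv_i+(1+o(1))\,\sigma s\sqrt{2\log(p/s)} .
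\]
Under (A1) alone, $\Delta_s(\tilde C)=O(\sigma s\lambda)$, which is the optimal order.
\end{theorem}

\noindent Appendix D contains the proof. The SLOPE intervals do not depend on $s$. The variance inflation factors $v_i^2$ enter the first term of $V_s$ but not the second. By contrast, applying \eqref{MP} with $b=\lambda$ to each least squares estimate costs about $\sigma v_i\lambda$ for each large coefficient. Penalizing the joint likelihood removes the factor $v_i$.

The thresholds in Theorem 4 diverge, as they do in Theorem 1 of \cite{FK10}. Theorem 3(b) shows that the accompanying divergence of the maximum expected length cannot be avoided by any family whose excess has the optimal order.

\section{The minimax total expected length when the error variance is unknown}

Suppose that $n-p\ge2$. Split the residual space into two fixed orthogonal subspaces, of dimensions $\lfloor(n-p)/2\rfloor$ and $\nu=\lceil(n-p)/2\rceil$. Let $S_1^2$ and $S_2^2$ be the corresponding independent unbiased estimators of $\sigma^2$.

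Replace $\sigma$ by $S_1$ in \eqref{obj}, $H_i$ and $c_i$, and by $S_2$ in $T_i$. Define $f$ from the $t_\nu$ distribution in place of the normal distribution. Define $A_i$ by \eqref{Ai}, and put $\tilde D_i=\conv(\tilde\beta_i,A_i)$.

\begin{theorem}
For every design of full rank, $P_{\beta,\sigma}(\beta_i\in\tilde D_i)\ge1-\alpha$ for all $\beta$ and $\sigma$. If (A1) and (A2) hold, $s/p\to0$, $\liminf(n-p)/p>0$ and the weights are those of Theorem 4, then $\tilde D$ satisfies \eqref{upper}, uniformly in $\sigma$.
\end{theorem}

\noindent Appendix E contains the proof. A family that is valid for all $\sigma$ is subject to Theorem 3. Under these assumptions, therefore, not knowing $\sigma$ changes neither term of the minimax length.

\section{Conclusion}

Soft thresholding leads to nearly optimal confidence intervals under both kinds of tuning. With a bounded threshold and known variance, it yields at least the fraction $1-2\alpha$ of the saving available to any confidence set with the same maximum expected length. With suitable diverging thresholds, and under (A1) and (A2), the LASSO and SLOPE yield intervals whose excess length over sparse vectors is asymptotically within any fixed factor $1+\eta$ of the minimax value. We have not determined $g(\delta)$ exactly for fixed $\delta$, nor the constant in the minimax excess when (A2) fails.

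\appendix

\section{Proof of Theorem 1}

The vector $d_i=v_i(I-P_i)x_i=XG^{-1}e_i/v_i$ has unit length, and $\hat\beta_i=v_id_i^\top Y$. The function $c_i$ depends on the data only through $P_iY$, which is independent of $T_i(\beta_i)\sim N(0,1)$. Given $P_iY$, and with $c=c_i(\beta_i)$, the probability that $\beta_i\notin A_i$ is $Q(f(c))+Q(f(-c))=\alpha$.

We have the orthogonal decomposition
\[
\|Y-Xu\|^2=\|P_i(Y-Xu)\|^2+(\hat\beta_i-u_i)^2/v_i^2+\|Y-X\hat\beta\|^2 .
\]
So, up to a constant, the minimum of \eqref{obj} subject to $u_i=t$ is
\begin{equation}\label{profile}
H_i(t)+(t-\hat\beta_i)^2/(2v_i^2).
\end{equation}
This function is strictly convex, is minimized at $\tilde\beta_i$, and has right derivative $\sigma\{c_i(t)-T_i(t)\}/v_i$. Hence $c_i(t)>T_i(t)$ for $t>\tilde\beta_i$, and $c_i(t)<T_i(t)$ for $t<\tilde\beta_i$.

Since $c_i$ is nondecreasing and $T_i$ is decreasing, $\{t:T_i(t)\le f(c_i(t))\}$ is an interval unbounded above. As $f(c)\ge\max(c,z_1)$, it contains every $t>\tilde\beta_i$ and every $t\ge\hat\beta_i-z_1\sigma v_i$. The other inequality in \eqref{Ai} is symmetric to this one. Thus $A_i$ is an interval and the first inclusion holds.

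Now let $t\in A_i$ with $t>\tilde\beta_i$, and put $c=c_i(t)$. If $c\le-z$, then \eqref{Ai} gives $T_i(t)\ge c$, a contradiction. So $c>-z$, which gives $f(-c)\le z$. Also $t\le\hat\beta_i+\sigma v_if(-c)$. With the symmetric argument for $t<\tilde\beta_i$, this proves the second inclusion. \qed

\medskip

We record a refinement. For $c>-z$ we have $Q(z_1)-Q(f(-c))\le Q(c)$, and so $f(-c)\le z_1+Q(c)/\phi(z)$. Suppose that $c_i(t)\ge c^+$ for all $t>\tilde\beta_i$ and $c_i(t)\le-c^-$ for all $t<\tilde\beta_i$, where $c^\pm=-\infty$ is allowed. Then
\begin{equation}\label{length}
|\tilde C_i|\le\big|\conv(\beta_i,[\hat\beta_i\pm z_1\sigma v_i])\big|+|\tilde\beta_i-\beta_i|
+\frac{\sigma v_i}{\phi(z)}\big\{Q(c^+)+Q(c^-)\big\}.
\end{equation}

\section{Proofs of Theorem 2 and Corollary 1}

Fix $\beta$ and put $\beta(\psi)=\beta+\sigma\psi G^{-1}e_i/v_i$. Its $i$th entry is $\beta_i+\sigma v_i\psi$, and $X\beta(\psi)=X\beta+\sigma\psi d_i$. Under $\beta(\psi)$, the statistic $U=(\hat\beta_i-\beta_i)/(\sigma v_i)$ is $N(\psi,1)$, and the conditional distribution of $Y$ given $U$ does not depend on $\psi$. Put $\chi_t(x)=P(\beta_i+\sigma v_it\in C_i\mid U=x)$. Then, by the coverage requirement and Fubini's theorem,
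\begin{equation}\label{red}
\int\chi_t(x)\phi(x-t)\,dx\ge1-\alpha,\qquad
R(\beta(\psi))=\iint\chi_t(x)\phi(x-\psi)\,dx\,dt .
\end{equation}

Fix $b>z$. Put $a=a(b)$, $D=a+b$ and $q=\phi(b)/\phi(a)\in(0,1)$. Define
\[
m_+(x)=\sum_{k\ge1}q^k\phi(x-kD),\qquad m_-(x)=m_+(-x),\qquad m=\phi+m_++m_- .
\]

\begin{lemma}
Let $t\in\mathbb R$, $0\le\chi\le1$ and $\int\chi(x)\phi(x-t)\,dx\ge1-\alpha$. Then
\[
\int\chi\,m\ \ge\ \int_{t-a}^{t+a}\phi+\int_{t-a}^{t+b}m_++\int_{t-b}^{t+a}m_- .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} The ratio $\ell(y)=m(t+y)/\phi(y)$ is a positive combination of the functions $e^{(kD-t)y}$, $k\in\mathbb Z$. It is strictly convex and tends to $\infty$ in both directions. By the Neyman--Pearson lemma we may take $\chi$ to be the indicator of $[t-a',t+b']$, where $Q(a')+Q(b')=\alpha$ and $\ell(-a')=\ell(b')$.

Comparing coefficients shows that $m(x+D)\ge q\,m(x)$, so that $\ell(b)\ge\ell(-a)$. If $a'<a$, then $-a<-a'<b<b'$, and strict convexity gives $\ell(-a)>\ell(-a')>\ell(b)$. This is a contradiction, so $a'\ge a$. By symmetry $b'\ge a$. Hence $a',b'\in[a,b]$ and, by the remark after \eqref{ab}, $a'+b'\le D$. With $u_1=a'-a$ and $u_2=b-b'$, we therefore have $0\le u_1\le u_2$.

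\emph{Step 2.} Let $m^*(x)=\sum_{k\in\mathbb Z}q^k\phi(x-kD)$. Then $m^*(x+D)=q\,m^*(x)$, so the strictly convex function $m^*(t+y)/\phi(y)$ takes equal values at $y=-a$ and $y=b$. By the Neyman--Pearson lemma, $\int_{t-a'}^{t+b'}m^*\ge\int_{t-a}^{t+b}m^*$. Since $\int_{t+b'}^{t+b}m^*=q\int_{t-a-u_2}^{t-a}m^*$, this says that
\begin{equation}\label{fullsum}
\sum_{k\in\mathbb Z}q^kF(t-a-kD)\ge0,\qquad\text{where}\quad F(y)=\int_{y-u_1}^y\phi-q\int_{y-u_2}^y\phi .
\end{equation}

\emph{Step 3.} We claim that the sum in \eqref{fullsum} over $k\ge0$ alone is nonnegative. We have
\[
\frac{e^{-u_1y}F(y)}{\phi(y)}=\int_0^{u_2}\big\{\mathbf 1(x\le u_1)-q\big\}\,e^{(x-u_1)y}\,e^{-x^2/2}\,dx ,
\]
and the integrand is nonincreasing in $y$ for each $x$. If $F(t-a)\ge0$, then every term with $k\ge0$ is nonnegative. If $F(t-a)<0$, then every term with $k<0$ is negative, and the claim follows from \eqref{fullsum}.

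The claim is the first of the inequalities
\[
\int_{t-a'}^{t-a}(\phi+m_+)\ge\int_{t+b'}^{t+b}m_+,\qquad
\int_{t+a}^{t+b'}(\phi+m_-)\ge\int_{t-b}^{t-a'}m_- .
\]
The second is the same statement with $(t,a',b')$ replaced by $(-t,b',a')$. Their sum, rearranged, is the assertion of the lemma.
\end{proof}

\noindent\textbf{Proof of (a).} Apply Lemma 1 to $\chi_t$ and integrate over $t$. By \eqref{red},
\[
R(\beta)+\sum_{k\ne0}q^{|k|}R(\beta(kD))\ \ge\ 2a+D\sum_{k\ne0}q^{|k|}.
\]
Thus, for every $b>z$,
\begin{equation}\label{implic}
\bar R\le a+b\quad\text{implies}\quad R(\beta)\ge2a\ \text{ for all }\beta .
\end{equation}
If $\bar R\le2z$, let $b\downarrow z$ to obtain $R\equiv2z$, so that (a) holds with equality. Otherwise choose $b$ with $a+b=\bar R$. Then $a\le R(\beta)/2\le\bar R/2$. The function $Q(x)+Q(\bar R-x)$ is decreasing on $[a,\bar R/2]$ and equals $\alpha$ at $x=a$. This proves (a).

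\medskip
\noindent\textbf{Proof of (b).} The last inequality is \eqref{implic}. The interval \eqref{MP} has length $2a+(\min(|x|,b)-a)_+$. So $\bar R=a+b$, and $R(\beta)=2a+2\int_a^bQ$ when $\beta_i=0$. Regard $\int_a^bQ$ as a function of $z-a$. It vanishes at 0, and its derivative is
\[
Q(a)+\phi(a)\,Q(b)/\phi(b)\le2Q(a)\le2\alpha ,
\]
because $Q/\phi$ is decreasing. Hence $\int_a^bQ\le2\alpha(z-a)$, which is the first inequality.

\medskip
\noindent\textbf{Proof of (c).} Define the smooth even function $h$ by $\Phi(y+h(y))-\Phi(y-h(y))=1-\alpha$. Then $h(y)=z+zy^2/2+O(y^4)$. For $y=(b-a)/2$ we have $h(y)=(a+b)/2$, so $\delta\sim zy^2$ and $z-a\sim y\sim\sqrt{\delta/z}$. It remains to bound $g$ from below.

Let $\omega$ be an even probability density whose Fourier transform is smooth and compactly supported. Such a density is obtained by squaring and normalizing the Fourier transform of an even smooth function with compact support. By rescaling, $\int_{-z}^z\omega$ can be made as close to 1 as we wish. Since $\omega$ is analytic, its integral over every nondegenerate interval is positive. Division of Fourier transforms gives an odd function $k$ such that $k'$ is a Schwartz function and $k'*\phi=2\omega$. In particular, $k$ is bounded and $k(t)\to\pm1$ as $t\to\pm\infty$.

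Put $U=\hat\beta_i/(\sigma v_i)$ and $\psi=\beta_i/(\sigma v_i)$. For $\epsilon>0$, the set $\{t:|U-t-\epsilon k(t)|\le h(\epsilon k(t))\}$ covers $\psi$ with probability $1-\alpha$. Its expected length is $R=\int\Lambda(t-\psi,\epsilon k(t))\,dt$, where $\Lambda(x,y)=\Phi(x+y+h(y))-\Phi(x+y-h(y))$. By Taylor's theorem, for small $y$,
\[
\Lambda(x,y)=\Lambda(x,0)+y\{\phi(x+z)-\phi(x-z)\}+y^2\Lambda_2(x)+O(|y|^3e^{-|x|}),
\]
where $\Lambda_2$ is integrable. Since $\int\Lambda(x,y)\,dx=2h(y)$, we have $\int\Lambda_2=z$. Hence, uniformly in $\psi$,
\[
R-2z=-2\epsilon\int_{\psi-z}^{\psi+z}\omega+\epsilon^2\int k(t)^2\Lambda_2(t-\psi)\,dt+O(\epsilon^3).
\]
The first integral is positive, and bounded away from zero on compact sets. The second is bounded and tends to $z$ as $|\psi|\to\infty$. So, as $\epsilon\to0$, $\bar R-2z\le(z+o(1))\epsilon^2$, while the saving at $\psi=0$ is $2\epsilon\int_{-z}^z\omega+O(\epsilon^2)$. Therefore $\liminf_{\delta\to0}g(\delta)/\sqrt{\delta/z}\ge2\int_{-z}^z\omega$, and (c) follows. \qed

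\medskip
\noindent\textbf{Proof of Corollary 1.} Take $\sigma=1$. On $\Theta_s$, the average expected length of the intervals \eqref{MP} is at most $(1-s/p)(2a+2\int_a^bQ)+(s/p)(a+b)$. Also $2\int_a^bQ\le2\int_{z_1}^\infty Q=L-2z_1$. This gives the upper bound.

For the lower bound, take $\gamma'\in(0,\gamma)$ and choose $b$ so that $q=\gamma'/(2-\gamma')$. Let the $\beta_i$ be independent, with mass $(1-\gamma')q^{|k|}$ at $kD$ for each $k\in\mathbb Z$. For orthogonal regressors, $\beta(\psi)$ varies only in its $i$th entry. Condition on the other entries and integrate the inequality of Lemma 1 over $|t|\le N$. This bounds the prior mean of $E_\beta|C_i\cap[-N,N]|$ from below by a number that does not depend on $p$ or $C$ and tends to $(1-\gamma')2a+\gamma'D=M(\gamma')$ as $N\to\infty$. The truncated lengths are at most $2N$, and the prior probability of $\Theta_s$ tends to 1. Let $p\to\infty$, then $N\to\infty$, and then $\gamma'\uparrow\gamma$. \qed

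\section{Proof of Theorem 3}

Take $\sigma=1$ and write $\mathcal E_i(\beta)=E_\beta|C_i|-Lv_i$. We use the notation of \eqref{red}. For $t>0$, let $\chi_t^*$ be the indicator of $[t-z_1,\infty)$. The function $e^{t(x-t+z_1)}\phi(x)$ is a positive multiple of $\phi(x-t)$, and $\int(\chi_t-\chi_t^*)(x)\phi(x-t)\,dx\ge0$. So
\[
\int(\chi_t-\chi_t^*)\phi\ \ge\ \int(\chi_t-\chi_t^*)(x)\big(1-e^{t(x-t+z_1)}\big)\phi(x)\,dx
\ \ge\ (e^{tz_1}-1)\int_t^\infty(1-\chi_t)\phi ,
\]
since the middle integrand is nonnegative. A symmetric inequality holds for $t<0$, and $\int_0^\infty\!\int\chi_t^*\phi\,dx\,dt=L/2$. Integration over $t$ gives $\mathcal E_i(\beta)\ge0$, which is \eqref{pratt}. With $t_0=(\log2)/z_1$, it also gives
\begin{equation}\label{stab}
\int_{t_0v_i}^\infty P_\beta(t\notin C_i,\ \hat\beta_i>t)\,dt\le\mathcal E_i(\beta)\qquad\text{if }\beta_i=0 .
\end{equation}

We now change measure, in the spirit of Brown and Low \cite{BL}. Let $\beta_i=0$ and $\beta'=\beta+\mu e_i$, where $\mu=\lambda-\sqrt\lambda$. Put $K=p/(s\lambda)$. Since $\|x_i\|=1$, the log likelihood ratio of $\beta'$ to $\beta$ is $N(\mu^2/2,\mu^2)$ under $\beta'$. So $P_{\beta'}(B)\le KP_\beta(B)+\pi_p$ for every event $B$, where $\pi_p=Q(\mu^{-1}\log K-\mu/2)\to0$. Hence
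\[
P_{\beta'}(t\in C_i)\ge1-\pi_p-P_{\beta'}(\hat\beta_i\le t)-KP_\beta(t\notin C_i,\ \hat\beta_i>t).
\]
Integrate over $t_0v_i<t<\mu$ and use \eqref{stab}. With $c_\alpha=t_0+\phi(0)+L$, we obtain
\begin{equation}\label{two}
\mathcal E_i(\beta')+K\mathcal E_i(\beta)\ge\mu(1-\pi_p)-c_\alpha v_i .
\end{equation}
This holds trivially if $\mu\le t_0v_i$.

Sum \eqref{two} over all $i$ and all $\beta$ with $\beta_i=0$ that have $s-1$ entries equal to $\mu$ and the rest zero. Since every $\mathcal E_i$ is nonnegative,
\[
\left\{\binom ps+K\binom p{s-1}\right\}\Delta_s(C)\ge\binom{p-1}{s-1}\sum_{i=1}^p\big\{\mu(1-\pi_p)-c_\alpha v_i\big\}.
\]
Divide by $\binom ps$ and note that $Ks/(p-s+1)\to0$. This proves (a). For (b), average \eqref{two} over $i$ with $\beta=0$, and note that $Kp^{-1}\sum_i\mathcal E_i(0)\le K\Delta_s(C)/p=O(1)$. \qed

\section{Proof of Theorem 4}

By scale equivariance we take $\sigma=1$. Put $\lambda_j=\lambda_p$ for $j>p$. The variable $N_i=v_ix_i^\top P_i\varepsilon$ is $N(0,v_i^2-1)$ and is independent of $\hat\beta_i$. We use the Gaussian concentration inequality: an $\ell$-Lipschitz function of $\varepsilon$ exceeds its mean by more than $x>0$ with probability at most $\exp(-x^2/(2\ell^2))$.

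Part (i) of the next lemma is a risk bound of the kind proved by Su and Cand\`es \cite{SC} and Bellec, Lecu\'e and Tsybakov \cite{BLT}, and its proof uses their ideas. Part (ii) controls the last term of \eqref{length}.

\begin{lemma}
Assume (A1) and $s/p\to0$. Fix $\eta\in(0,1]$ and $\bar\eta\ge\eta$. Suppose that $w_j\ge(1+\eta)\lambda_{\max(j,s)}$ for all $j$, and $w_j\le(1+\bar\eta)\lambda_j$ for $j\le s$. The following hold uniformly over such weights and over $\beta\in\Theta_s$.
\begin{enumerate}
\item[(i)] $E\|\tilde\beta-\beta\|_1=O(s\lambda)$. Under (A2), $E\|\tilde\beta-\beta\|_1\le(1+\bar\eta+o(1))s\lambda$.
\item[(ii)] There is a random index set $B$, of expected size $O(s)$, such that each $i\notin B$ has $\beta_i=\tilde\beta_i=0$ and
\[
v_iH_i'(t)\ge v_i\lambda-N_i\ \ (t>0),\qquad v_iH_i'(t)\le-v_i\lambda-N_i\ \ (t<0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Constants depend only on $\kappa$, $\eta$ and $\bar\eta$, and $p/s$ is taken to be large. Let $S$ be a set of size $s$ containing the support of $\beta$. For a vector $u$, let $u_S$ agree with $u$ on $S$ and vanish elsewhere. Put $\xi=X^\top\varepsilon$, whose entries are $N(0,1)$.

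\emph{Step 1: the noise.} Define
\[
\zeta^2=\sum_{j=1}^p\big(|\xi|_{(j)}-(1+\eta/2)\lambda_{s+j}\big)_+^2,\qquad\rho=\zeta+\|\xi_S\| .
\]
Let $M_j$ be the average of the $j$ largest $|\xi_i|$. By Jensen's inequality, $e^{tEM_j}\le(2p/j)e^{t^2/2}$ for all $t>0$, so $EM_j\le\lambda_j$. As $M_j$ is $(\kappa j)^{-1/2}$-Lipschitz in $\varepsilon$, we have $P(M_j>\lambda_j+x)\le e^{-\kappa jx^2/2}$. Now
\[
\big(|\xi|_{(j)}-(1+\eta/2)\lambda_{s+j}\big)_+\le(\lambda_j-\lambda_{s+j})+(M_j-\lambda_j-\eta/2)_+ .
\]
The first term is at most $\log(1+s/j)$, and $\sum_j\log^2(1+s/j)\le s\int_0^\infty\log^2(1+1/x)\,dx$. The second moment of the second term decreases geometrically in $j$. Hence $E\rho^2=O(s)$. Since $\rho$ is $2\kappa^{-1/2}$-Lipschitz in $\varepsilon$, there is a constant $K_0$ such that $\Omega=\{\rho\le K_0\lambda\sqrt s\}$ satisfies $P(\Omega^c)\le e^{-\lambda^2}\le(s/p)^2$.

\emph{Step 2: the basic inequalities.} Put $h=\tilde\beta-\beta$ and $r=\xi-Gh=X^\top(Y-X\tilde\beta)$. Then $r$ is a subgradient of the norm $J$ at $\tilde\beta$. This is equivalent to
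\begin{equation}\label{sub}
r^\top\tilde\beta=J(\tilde\beta)\qquad\text{and}\qquad\Gamma_m:=\sum_{j\le m}\big(w_j-|r|_{(j)}\big)\ge0\quad(1\le m\le p),
\end{equation}
because the second condition says that $r^\top u\le J(u)$ for all $u$.

Let $y_1\ge y_2\ge\cdots$ be the numbers $|h_i|=|\tilde\beta_i|$, $i\notin S$. By the rearrangement inequality,
\[
r^\top h_{S^c}\ge J(\tilde\beta)-J(\tilde\beta_S)\ge\sum_jw_{s+j}y_j,\qquad
\xi^\top h_{S^c}\le(1+\eta/2)\sum_j\lambda_{s+j}y_j+\zeta\|h_{S^c}\| .
\]
Subtracting gives
\begin{equation}\label{off}
h_{S^c}^\top Gh+\frac\eta2\sum_j\lambda_{s+j}y_j\le\zeta\|h_{S^c}\| .
\end{equation}
Put $W^2=\sum_{j\le s}w_j^2\le(1+\bar\eta)^2s(\lambda^2+2)$. Then $h_S^\top Gh\le\xi^\top h_S+J(h_S)\le(\|\xi_S\|+W)\|h_S\|$. Adding this to \eqref{off} gives
\begin{equation}\label{basic}
h^\top Gh\le(W+\rho)\|h\|,\qquad\text{so that}\qquad\|h\|\le(W+\rho)/\kappa .
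\end{equation}

\emph{Step 3: slack in \eqref{sub}.} On $\Omega$ we have $\zeta+\|Gh\|\le K_1\lambda\sqrt s$ for a constant $K_1$. Since $w_j\ge(1+\eta)\lambda_{s+j}$, the Cauchy--Schwarz inequality gives
\[
\Gamma_m\ge\sqrt m\,\Big(\frac\eta2\sqrt m\,\lambda_{s+m}-K_1\lambda\sqrt s\Big).
\]
For $m\ge s$ we have $\lambda_{s+m}\ge\lambda_{2m}$. Also $m\lambda_{2m}^2$ is nondecreasing in $m$, and $\lambda_{2Ks}\sim\lambda$ for fixed $K$. So there is a constant integer $K$ such that, on $\Omega$,
\begin{equation}\label{slack}
\Gamma_m\ge2\lambda\qquad\text{for all }m\ge Ks .
\end{equation}
With $|\tilde\beta|_{(p+1)}=0$, summation by parts gives
\[
0=J(\tilde\beta)-r^\top\tilde\beta\ge\sum_m\big(|\tilde\beta|_{(m)}-|\tilde\beta|_{(m+1)}\big)\Gamma_m .
\]
All these terms are nonnegative. So, on $\Omega$, $\tilde\beta$ has fewer than $Ks$ nonzero entries.

\emph{Step 4: proof of (i).} By \eqref{basic},
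\[
E(\|h\|_1;\Omega^c)\le\{p\,E\|h\|^2\,P(\Omega^c)\}^{1/2}=o(s\lambda).
\]
On $\Omega$, the support of $h$ has size at most $(K+1)s$, so $\|h\|_1=O(s\lambda)$.

Now assume (A2). Split this support into at most $K+1$ blocks of size at most $s$. This shows that the restriction of $G-I$ to it has norm at most $\varrho'=(K+1)\varrho\to0$. On $\Omega$, \eqref{basic} therefore gives
\[
\|h_S\|_1\le\sqrt s\,(W+\rho)/(1-\varrho'),
\]
and the right side has mean at most $(1+\bar\eta+o(1))s\lambda$. Also $h_{S^c}^\top Gh\ge\|h_{S^c}\|^2-\varrho'\|h\|\,\|h_{S^c}\|$. So \eqref{off} gives, on $\Omega$,
\[
\frac\eta2\,\lambda_{(K+1)s}\,\|h_{S^c}\|_1\le\tfrac14\big(\zeta+\varrho'\|h\|\big)^2 .
\]
The right side has mean $o(s\lambda^2)$. This proves (i).

\emph{Step 5: proof of (ii).} On $\Omega^c$, let $B$ contain all indices. On $\Omega$, let $B$ consist of $S$, the support of $\tilde\beta$, and the indices with $|(Gh)_i|>\eta\lambda/2$. There are at most $4K_1^2s/\eta^2$ indices of the last kind. So $B$ has expected size $O(s)$.

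Let $i\notin B$ and $\tau=(1+\eta/2)\lambda$. We claim that \eqref{sub} still holds when $r_i$ is replaced by $\tau$ or by $-\tau$. The equality is unaffected, since $\tilde\beta_i=0$. For $m\ge Ks$ the inequality follows from \eqref{slack}. For $m<Ks$, the new sum of the $m$ largest absolute entries is at most the larger of $\sum_{j\le m}|r|_{(j)}$ and $\tau+\sum_{j<m}|r|_{(j)}$. Since $\tau\le(1+\eta)\lambda_{Ks}\le w_m$, the claim follows.

Hence both vectors $(\pm\tau-r_i)e_i$ are subgradients of \eqref{obj} at $\tilde\beta$. So both numbers $\pm\tau-r_i$ are subgradients of \eqref{profile} at 0, and both numbers
\[
\pm\tau-r_i+\hat\beta_i/v_i^2=\pm\tau+(Gh)_i-N_i/v_i
\]
are subgradients of $H_i$ at 0. Here we have used $\hat\beta_i/v_i^2=x_i^\top(I-P_i)\varepsilon$, which holds because $\beta_i=0$. Since $|(Gh)_i|\le\tau-\lambda$ and $H_i$ is convex, (ii) follows.
\end{proof}

Both sets of weights in Theorem 4 satisfy the conditions of Lemma 2 with $\bar\eta=\eta$. Apply \eqref{length} with $c^\pm=-\infty$ for $i\in B$, and with $c^\pm=v_i\lambda\mp N_i$ for $i\notin B$. With $Z$ independent of $N_i$,
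\[
E\,Q(v_i\lambda\mp N_i)=P(Z\pm N_i>v_i\lambda)=Q(\lambda)\le s/p .
\]
Since $v_i\le\kappa^{-1/2}$, the equality in \eqref{pratt} now gives
\[
\sum_{i=1}^p\big(E_\beta|\tilde C_i|-Lv_i\big)\le E\|\tilde\beta-\beta\|_1+O(s).
\]
The bounds on $\Delta_s(\tilde C)$ follow from Lemma 2(i). The formula for $V_s$ follows from Theorem 3(a), since $\eta$ is arbitrary. \qed

\section{Proof of Theorem 5}

The variable $T_i(\beta_i)$ has the $t_\nu$ distribution and is independent of $(P_iY,S_1)$. So $A_i$ has coverage $1-\alpha$, as in Appendix A.

For the length, take $\sigma=1$ and put $\vartheta=S_2/S_1$. Let $Q_\nu$, $z'$ and $z_1'$ be the analogues of $Q$, $z$ and $z_1$ for the $t_\nu$ distribution. Let $K_2$ be the reciprocal of the $t_\nu$ density at $z'$, which is bounded as $\nu\to\infty$.

The right derivative of \eqref{profile} is now $S_1\{c_i(t)-\vartheta T_i(t)\}/v_i$. Let $t\in A_i$ with $t>\tilde\beta_i$, so that $c_i(t)\ge\vartheta T_i(\tilde\beta_i)$. If $c_i(t)>-z'$, then
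\[
t\le\hat\beta_i+v_iS_2\{z_1'+K_2Q_\nu(c_i(t))\},
\]
as in Appendix A. Otherwise $T_i(t)\ge c_i(t)\ge\vartheta T_i(\tilde\beta_i)$. In this case $t-\tilde\beta_i\le|\vartheta-1|\,|\hat\beta_i-\tilde\beta_i|$ and $2Q_\nu(c_i(t))\ge1$. The case $t<\tilde\beta_i$ is symmetric. So \eqref{length} is replaced by
\begin{multline}\label{lengtht}
|\tilde D_i|\le\big|\conv(\beta_i,[\hat\beta_i\pm z_1'v_iS_2])\big|+|\tilde\beta_i-\beta_i|\\
+\big\{K_2v_iS_2+2|\vartheta-1|\,|\hat\beta_i-\tilde\beta_i|\big\}\big\{Q_\nu(c^+)+Q_\nu(c^-)\big\}.
\end{multline}

The first term has mean $2v_iE(Z+z_1'S_2)_+$. Each of $z_1'-z_1$, $ES_2-1$ and $\mathrm{Var}\,S_2$ is $O(1/\nu)$, and the function $x\mapsto E(Z+x)_+$ has two bounded derivatives. So these means sum to $L\sum_iv_i+O(p/\nu)=L\sum_iv_i+O(1)$.

Let $\Omega'$ be the event that $S_1$ and $S_2$ are both within $p^{-1/4}$ of 1. By Gaussian concentration, its complement has probability $O(e^{-c\sqrt p})$ for some $c>0$. By \eqref{sub}, applied with the weights $S_1w_j$, we have $\|\hat\beta-\tilde\beta\|=\|G^{-1}r\|\le S_1w_1\sqrt p/\kappa$. So the second moments of the other two terms of \eqref{lengtht} grow at most polynomially in $p$. Their total contribution outside $\Omega'$ is therefore $o(1)$.

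Now condition on values of $(S_1,S_2)$ in $\Omega'$. These variables are independent of $X^\top\varepsilon$. Lemma 2 applies to the weights $S_1w_j$, with $\eta/2$ in place of $\eta$ and any fixed $\bar\eta>\eta$. So the second terms of \eqref{lengtht} have total mean at most $(1+\eta+o(1))s\lambda$.

For $i\in B$, take $c^\pm=-\infty$. We have
\[
|\hat\beta_i-\tilde\beta_i|\le|\tilde\beta_i-\beta_i|+v_i\lambda+(|\hat\beta_i-\beta_i|-v_i\lambda)_+ ,
\]
and so $E\sum_{i\in B}|\hat\beta_i-\tilde\beta_i|=O(s\lambda)$. The third terms of \eqref{lengtht} with $i\in B$ thus have total mean $O(s)+O(p^{-1/4}s\lambda)$.

For $i\notin B$, take $c^\pm=(v_i\lambda\mp N_i)/S_1$. Here $\hat\beta_i-\tilde\beta_i=\hat\beta_i-\beta_i$, and the latter variable is independent of $N_i$. Write a $t_\nu$ variable as $Z/S'$, where $S'$ is an independent copy of $S_2$. Conditioning on $S'$ gives
\begin{align*}
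E\,Q_\nu\big((v_i\lambda\mp N_i)/S_1\big)&=P(S_1Z/S'\pm N_i>v_i\lambda)\\
&\le\exp\{-\lambda^2(1-O(p^{-1/4}))/2\}+O(e^{-c\sqrt p}).
\end{align*}
This is $O(s/p)$, because $\lambda^2=O(\log p)$. So the third terms with $i\notin B$ have total mean $O(s)$. Adding these bounds gives \eqref{upper}. \qed

\begin{thebibliography}{99}

\bibitem{BLT} \textsc{Bellec, P.C.}, \textsc{Lecu\'e, G.} and \textsc{Tsybakov, A.B.} (2018). Slope meets Lasso: improved oracle bounds and optimality. \textit{Annals of Statistics} \textbf{46} 3603--3642.

\bibitem{BHS} \textsc{Benjamini, Y.}, \textsc{Hochberg, Y.} and \textsc{Stark, P.B.} (1998). Confidence intervals with more power to determine the sign: two ends constrain the means. \textit{Journal of the American Statistical Association} \textbf{93} 309--317.

\bibitem{Bic} \textsc{Bickel, P.J.} (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \textit{Recent Advances in Statistics} 511--528. Academic Press.

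\bibitem{Bog} \textsc{Bogdan, M.}, \textsc{van den Berg, E.}, \textsc{Sabatti, C.}, \textsc{Su, W.} and \textsc{Cand\`es, E.J.} (2015). SLOPE: adaptive variable selection via convex optimization. \textit{Annals of Applied Statistics} \textbf{9} 1103--1140.

\bibitem{BL} \textsc{Brown, L.D.} and \textsc{Low, M.G.} (1996). A constrained risk inequality with applications to nonparametric functional estimation. \textit{Annals of Statistics} \textbf{24} 2524--2535.

\bibitem{DJ} \textsc{Donoho, D.L.} and \textsc{Johnstone, I.M.} (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \textit{Probability Theory and Related Fields} \textbf{99} 277--303.

\bibitem{FK08} \textsc{Farchione, D.} and \textsc{Kabaila, P.} (2008). Confidence intervals for the normal mean utilizing prior information. \textit{Statistics \& Probability Letters} \textbf{78} 1094--1100.

\bibitem{FK10} \textsc{Farchione, D.} and \textsc{Kabaila, P.} (2010). Variable-width confidence intervals in Gaussian regression and penalized maximum likelihood estimators. arXiv:1008.4203.

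\bibitem{HL} \textsc{Hodges, J.L.} and \textsc{Lehmann, E.L.} (1952). The use of previous experience in reaching statistical decisions. \textit{Annals of Mathematical Statistics} \textbf{23} 396--407.

\bibitem{HY} \textsc{Hoff, P.D.} and \textsc{Yu, C.} (2019). Exact adaptive confidence intervals for linear regression coefficients. \textit{Electronic Journal of Statistics} \textbf{13} 94--119.

\bibitem{Jos} \textsc{Joshi, V.M.} (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. \textit{Annals of Mathematical Statistics} \textbf{40} 1042--1067.

\bibitem{KG} \textsc{Kabaila, P.} and \textsc{Giri, K.} (2009). Confidence intervals in regression utilizing prior information. \textit{Journal of Statistical Planning and Inference} \textbf{139} 3419--3429.

\bibitem{KK} \textsc{Kabaila, P.} and \textsc{Kong, Y.} (2016). Lower bounds on integrated risk, subject to inequality constraints. \textit{Australian \& New Zealand Journal of Statistics} \textbf{58} 293--315.

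\bibitem{Mal} \textsc{Mallows, C.L.} (1978). Problem 78-4: minimizing an integral. \textit{SIAM Review} \textbf{20} 183.

\bibitem{PS} \textsc{P\"otscher, B.M.} and \textsc{Schneider, U.} (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. \textit{Electronic Journal of Statistics} \textbf{4} 334--360.

\bibitem{Pra} \textsc{Pratt, J.W.} (1961). Length of confidence intervals. \textit{Journal of the American Statistical Association} \textbf{56} 549--567.

\bibitem{SJ} \textsc{Sengupta, S.} and \textsc{Janson, L.} (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

\bibitem{SC} \textsc{Su, W.} and \textsc{Cand\`es, E.J.} (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \textit{Annals of Statistics} \textbf{44} 1038--1068.

\bibitem{Tib} \textsc{Tibshirani, R.} (1996). Regression shrinkage and selection via the lasso. \textit{Journal of the Royal Statistical Society, Series B} \textbf{58} 267--288.

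\bibitem{Ver} \textsc{Vershynin, R.} (2012). Introduction to the non-asymptotic analysis of random matrices. In \textit{Compressed Sensing: Theory and Applications} 210--268. Cambridge University Press.

\bibitem{YH} \textsc{Yu, C.} and \textsc{Hoff, P.D.} (2018). Adaptive multigroup confidence intervals with constant coverage. \textit{Biometrika} \textbf{105} 319--335.

\end{thebibliography}
\end{document}
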